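# On Surviving Markov Chains and the Cost of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

A finite controlled system with an absorbing state is judged by its expected average cost over $T$ periods, given that it has not been absorbed. We ask what is lost by a controller who is not told $T$. It is assumed that the non-absorbing states communicate under every stationary procedure, and that a certain one-dimensional supremum is attained. It is also assumed that the stationary procedure of fastest absorption is unique, aperiodic, and not itself optimal in the limit. When $T$ is announced, the least cost exceeds its limit by a term of exact order $(\log T)/T$. When $T$ is not announced, the least possible excess, in the sense of the upper limit, is $\sqrt{8\gamma/(\theta T)}$, where $\gamma$ and $\theta$ are computed from characteristic roots. No procedure with finite memory reaches the limit.

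## 1. Introduction

A system is inspected at times $t=0,1,\dots$ and found in one of the states $0,\dots,L$, where $L\ge2$. One of the decisions $1,\dots,K$, where $K\ge2$, is then taken. If decision $k$ is taken in state $i$, a cost $w_{ik}>0$ is charged and the next state is $j$ with probability $q_{ij}(k)$. We write $X_t$, $\Delta_t$ and $w_t$ for the state, decision and cost at time $t$. The state $L$ is absorbing, and $X_0$ is a fixed member of $I=\{0,\dots,L-1\}$.

As in Derman [8], $C$ is the class of all procedures, which may randomize and may use the entire past. The stationary procedures form the class $C'$, and the stationary non-randomized ones form $C''$. A member of $C''$ is a function $f$ from states to decisions.

Derman studied the average cost, the cost up to absorption, and the ratio of two expected costs. In each case he found an optimal procedure in $C''$. The following criterion combines the three:

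$$\psi_R(T)=\frac{E_R\left[\sum_{t<T}w_t;\ X_T\ne L\right]}{T\,P_R(X_T\ne L)} .$$

It is the average cost shown by the records of those systems which are still in service at time $T$. Two problems arise.

*Problem 1.* The horizon $T$ is announced. Determine the behavior, for large $T$, of

$$m(T)=\inf_{R\in C}\psi_R(T).$$

*Problem 2.* The horizon is not announced. Find a single procedure $R$ for which $\psi_R(T)-m(T)$ tends to zero as fast as possible.

For the ordinary average cost the distinction hardly matters, since one member of $C''$ comes within $O(1/T)$ of the best for every $T$. Our question is whether this remains true among the survivors.

For $f\in C''$ and $\vartheta\ge0$, let $\rho_f(\vartheta)$ be the Perron root of the matrix $\{e^{-\vartheta w_{if(i)}}q_{ij}(f(i))\}$, $i,j\in I$. Put

$$\lambda=\min_f\rho_f(0),\qquad \Lambda(\vartheta)=\max_f\log\rho_f(\vartheta),\qquad m=\sup_{\vartheta>0}\frac{\log\lambda-\Lambda(\vartheta)}{\vartheta}. \tag{1}$$

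*Assumption A.* Under every $f\in C''$, each state of $I$ is accessible from every other.

*Assumption B.*

(i) Exactly one $g\in C''$ has $\rho_g(0)=\lambda$, and its chain on $I$ is aperiodic.

(ii) The number $\gamma=\lim_{T\to\infty}\psi_g(T)-m$ is positive.

(iii) The supremum in (1) is attained.

Thus $g$ is the procedure of fastest absorption. By (i), $\bar\lambda=\max_f\rho_f(0)$ exceeds $\lambda$, so the quotient in (1) tends to $-\infty$ as $\vartheta\downarrow0$. We may therefore define $\theta>0$ as the smallest point at which the supremum is attained. Some condition like (ii) is needed, for if $\gamma=0$ then $g$ itself gives $m+O(1/T)$.

Under these assumptions we prove the following.

(i) The difference $m(T)-m$ is of exact order $(\log T)/T$.

(ii) The least value of $\limsup_T\sqrt T\,(\psi_R(T)-m(T))$ over $R\in C$ is $\sqrt{8\gamma/\theta}$, and it is attained.

(iii) No procedure with finite memory, and in particular no member of $C'$, has $\psi_R(T)\to m$.

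The second statement is the main one. It shows that ignorance of the horizon changes the order of the excess cost, and it gives the price exactly. We do not determine the constant in (i), and we do not treat systems for which the assumptions fail.

For a chain without control, the limit of $\psi(T)$ was found by Darroch and Seneta [7]; see [6] for reducible chains. Champagnat and Claisse [5] relate optimal extinction rates to quasi-stationary distributions. In Lions's problem of conditioned control [1], the cost of each period is conditioned on survival to that period only, and memory is then of no help [4]. Closest to our Problem 1 is the work of Baier, Klein, Klüppelholz and Wunderlich [2] on expected rewards conditioned on reaching a goal. They show that optimal procedures must keep count of the accumulated reward, and they give algorithms, but not asymptotics in a horizon. The exact price of an unknown horizon has been found for prediction with two experts [10]. There it is only a constant factor.

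Several of our devices are borrowed. The eigenvector inequality of Section 2 comes from Howard and Matheson [11], and (1) has the form of a Chernoff bound. Switching permanently to a penalty when a running total crosses a line is an idea from repeated games (Radner [13]). Treating an unknown horizon as random is familiar in sequential prediction [12]. Our lower bound for Problem 2 uses a vanishing discount rate, as does Derman's reduction to $C''$.

## 2. Reduction to a System Without Absorption

Assumptions A and B are in force from now on. The letter $c$ denotes a positive constant which may change from line to line. Put

$$S_t=\sum_{s<t}(w_s-m),\qquad \Phi_R(T)=T\,(\psi_R(T)-m)=E_R[S_T\mid X_T\ne L].$$

Let $u>0$ be a right Perron vector of $\{q_{ij}(g(i))\}$. For $i,j\in I$ define

$$r_{ik}=\frac1{\lambda u_i}\sum_{j\in I}q_{ij}(k)u_j,\qquad \hat q_{ij}(k)=\frac{q_{ij}(k)u_j}{\lambda r_{ik}u_i}.$$

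Then $r_{ig(i)}=1$, and $r_{ik}>1$ for $k\ne g(i)$. Indeed, if $r_{ik}\le 1$, changing $g(i)$ to $k$ would give a second procedure with root at most $\lambda$.

The matrices $\hat q(k)$ are stochastic on $I$. Let $\hat E$ denote expectation when a given procedure is applied to the system with these laws. Let $\pi$ be the stationary distribution of that system under $g$. Put $v(i)=1/u_i$, and scale $u$ so that $\sum_i\pi_iv(i)=1$. Finally put

$$r_t=r_{X_t\Delta_t},\qquad \Pi_t=r_0r_1\cdots r_{t-1},\qquad \Pi_0=1 .$$

The product $\Pi_t$ never decreases, and it is constant while $g$ is in use.

Comparing the probabilities of a path under $q$ and $\hat q$, we have, for every function $F$ of the history up to $X_T$,

$$E[F;\,X_T\ne L]=\lambda^Tu_{X_0}\,\hat E[F\,\Pi_T\,v(X_T)]. \tag{2}$$

Hence

$$\Phi_R(T)=\frac{\hat E[S_T\,\Pi_T\,v(X_T)]}{\hat E[\Pi_T\,v(X_T)]}. \tag{3}$$

We call $\hat E[\Pi_T;\,\mathcal A]$ the *mass* of the event $\mathcal A$ at time $T$, and write $A(T)=\hat E\,\Pi_T\ge1$ for the total mass. Three facts will be used.

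First, under $g$ the new chain is irreducible and aperiodic, so it approaches $\pi$ geometrically. From any initial state, therefore,

$$\hat E_g\,v(X_n)\to1,\qquad \hat E_g[S_n\,v(X_n)]=\gamma n+O(1). \tag{4}$$

Here the coefficient of $n$ is $\sum_i\pi_iw_{ig(i)}-m$, which equals $\gamma$ by (3).

Second, let $\varphi(i,k)$ be any function, and let $\bar\varphi=\sum_i\pi_i\varphi(i,g(i))$. There is a function $h$ on $I$ such that, for all $i$ and $k$,

$$\varphi(i,k)-\bar\varphi=h(i)-\sum_j\hat q_{ij}(k)h(j)+O(r_{ik}-1). \tag{5}$$

For $k=g(i)$ this is Poisson's equation. For the other decisions it holds because $r_{ik}-1$ is bounded away from zero. The sum in (5) may be multiplied by $r_{ik}$ without changing the form of the error.

Third, let $f$ attain $\Lambda(\theta)$, and let $z>0$ be the corresponding right Perron vector. Since $\Lambda(\theta)=\log\lambda-\theta m$, we have

$$e^{-\theta(w_{ik}-m)}\sum_{j\in I}q_{ij}(k)z_j\le\lambda z_i\qquad\text{for all } i,k .$$

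Otherwise changing $f(i)$ to $k$ would increase the root, by Assumption A. It follows that $\Pi_te^{-\theta S_t}z_{X_t}v(X_t)$ is a supermartingale in the new system, whatever the procedure. Thus, for every bounded stopping time $\tau$,

$$\hat E[\Pi_\tau e^{-\theta S_\tau}]\le c. \tag{6}$$

By (2) and (6), $E[e^{-\theta S_T}\mid X_T\ne L]\le c/A(T)$. Jensen's inequality and the bound $x^-\le e^{-\theta x}/\theta$ now give, uniformly in $R$,

$$\theta\,\Phi_R(T)\ge\log A(T)-c,\qquad \hat E[\Pi_TS_T^-]\le c. \tag{7}$$

## 3. The Announced Horizon

The first inequality in (7) says that mass must be paid for. The next theorem rests on the fact that some mass must nevertheless be bought.

*Theorem 1. Under Assumptions A and B, as $T\to\infty$,*

$$\left(\frac1\theta-o(1)\right)\frac{\log T}{T}\ \le\ m(T)-m\ \le\ O\!\left(\frac{\log T}{T}\right).$$

*Proof:* We begin with the lower bound. Apply (5) to $\varphi(i,k)=w_{ik}-m$ and sum over $t<T$. Since $\sum_{t<T}(r_t-1)\le c\log\Pi_T$, Jensen's inequality gives

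$$\hat E\,S_T\ge\gamma T-c-c\log A(T).$$

If $A(T)\le T$ and $T$ is large, the right side is at least $\gamma T/2$. Then (3), the second part of (7), and $\Pi_T\ge1$ give

$$\Phi_R(T)\ge c_1T/A(T)-c,$$

where $c_1>0$ does not depend on $R$. If $A(T)\le c_1\theta T/\log T$, it follows that $\theta\Phi_R(T)\ge\log T-c$. In the opposite case (7) gives $\theta\Phi_R(T)\ge\log T-\log\log T-c$. This proves the lower bound.

For the upper bound we use a lemma, stated in the generality that Section 4 requires.

*Lemma 1. There are a constant $b>0$ and a function $\kappa$ on $[0,1]$, with*

$$\kappa(0)\ge0,\qquad \kappa(\eta)\ge\theta\eta-o(\eta)\quad(\eta\downarrow0),$$

*having the following property. For all $n\ge2$ and $0\le\eta\le1$, some $D\in C'$ satisfies*

$$P_D\big(X_n\ne L,\ S_t\le\eta t+b\text{ for all }t\le n\big)\ge n^{-b}\lambda^ne^{n\kappa(\eta)}.$$

*Proof:* Regard each triple $(i,k,j)$ with $i,j\in I$ and $q_{ij}(k)>0$ as an edge from $i$ to $j$. For a non-negative vector $y$ on the edges, write $y_{ik}=\sum_jy_{ikj}$ and $y_i=\sum_ky_{ik}$, and put

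$$H(y)=\sum y_{ikj}\log\frac{y_{ikj}}{y_{ik}\,q_{ij}(k)},\qquad W(y)=\sum y_{ikj}(w_{ik}-m).$$

The function $H$ is continuous, convex and positively homogeneous. Let $Y$ be the set of such $y$ with total 1 and with equal inflow and outflow at every state. Define

$$\kappa(\eta)=\max\{-H(y)-\log\lambda:\ y\in Y,\ W(y)\le\eta\},$$

with the value $-\infty$ if the set is empty.

Given $\vartheta\ge0$, let $f$ attain $\Lambda(\vartheta)$, with right Perron vector $z$. Let $y$ be the stationary edge frequencies of the chain with transition probabilities

$$e^{-\vartheta w_{if(i)}-\Lambda(\vartheta)}\,q_{ij}(f(i))\,z_j/z_i .$$

The terms in $\log z$ cancel in $H(y)$, and we find

$$-H(y)-\log\lambda-\vartheta W(y)=J(\vartheta),\qquad\text{where } J(\vartheta)=\Lambda(\vartheta)+\vartheta m-\log\lambda .$$

By the minimax theorem for a concave-convex function, $Y$ being compact and convex,

$$\kappa(\eta)=\inf_{\vartheta\ge0}\,\max_{y\in Y}\,\{-H(y)-\log\lambda-\vartheta(W(y)-\eta)\}\ge\inf_{\vartheta\ge0}\{J(\vartheta)+\vartheta\eta\}.$$

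By (1), $J\ge0$, so $\kappa(\eta)\ge0$ for $\eta\ge0$. Moreover $J$ is continuous, and it is positive on $[0,\theta)$ by the choice of $\theta$. Hence, for each $\varepsilon\in(0,\theta)$, we have $\kappa(\eta)\ge(\theta-\varepsilon)\eta$ when $\eta$ is small enough.

Now let $y$ attain $\kappa(\eta)$. All error terms below are uniform in $y$ and $\eta$. Write $ny$ as a non-negative combination of simple cycles and round each coefficient upward. Add one fixed closed walk which visits all of $I$. The result is an integer vector $N=ny+O(1)$, of total $n'\ge n$, which is balanced at every state and has connected support. Also

$$H(N)=nH(y)+O(\log n),\qquad W(N)\le\eta n+O(1).$$

Let $D$ take decision $k$ in state $i$ with probability $N_{ik}/N_i$.

Consider the multigraph with $N_{ikj}$ distinguishable copies of each edge. A connected balanced multigraph with out-degrees $N_i\ge 1$ has at least $\prod_i(N_i-1)!$ Euler circuits, counted up to rotation [14].

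Cut each circuit at a point where the partial sums of $w_{ik}-m-W(N)/n'$ are greatest; this is the rotation device of [9]. Along the resulting path,

$$S_t\le tW(N)/n'\le\eta t+O(1)\qquad\text{for all } t\le n'.$$

When the copies of an edge are no longer distinguished, at least $\prod_i(N_i-1)!\big/\prod N_{ikj}!$ different paths remain. A fraction at least $1/L$ of them start from one state $i^*$. Under $D$, starting from $i^*$, each has probability

$$\prod\big(N_{ik}\,q_{ij}(k)/N_i\big)^{N_{ikj}}.$$

By Stirling's formula their total probability is at least $\exp\{-H(N)-O(\log n)\}$.

Finally, $X_0$ is joined to $i^*$ by a path of fewer than $L$ edges in the support of $N$, each edge having probability at least $c/n$ under $D$. Prefix this path and keep the first $n$ steps. The lemma follows for a sufficiently large $b$.

We now define a procedure $R(n,\eta,\ell)$, using the $D$ and $b$ of the lemma.

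- Follow $D$ until the first $t\le n$ at which $S_t>\eta t+b$. If there is such a time, say that the system *fails*, and follow $g$ from then on.
- Otherwise say that the system *passes*. From time $n$, follow for $\ell$ periods a member of $C''$ whose root is $\bar\lambda$. Follow $g$ thereafter.

During these $\ell$ periods the probability of survival is at least $c\bar\lambda^\ell$. By (2) and the lemma, the mass $M$ of the passing systems at time $n+\ell$ satisfies

$$M\ge c\,n^{-b}e^{n\kappa(\eta)}(\bar\lambda/\lambda)^\ell . \tag{8}$$

Their mass is at most $M$ at earlier times and equals $M$ at later times.

Next let $\tau$ be the least of $t$, $n$ and the time of failure. Then $S_\tau\le\eta\min(t,n)+c$. Also $\Pi_t=\Pi_\tau$ if $t\le n$ or if the system fails. Hence (6) gives

$$\hat E[\Pi_t;\ t\le n\text{ or the system fails}]\le c\,e^{\theta\eta\min(t,n)}. \tag{9}$$

To finish the proof of the theorem, take $\eta=0$ and $n=T-\ell$. By (8) we can choose $\ell=O(\log T)$ so that $M\ge T$. On the passing systems $S_T\le b+O(\ell)$. On the failing systems $S_T=O(T)$, and their mass is $O(1)$ by (9). So (3) gives $\Phi_R(T)=O(\log T)$, and the theorem is proved.

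## 4. The Unannounced Horizon

The procedure just constructed buys all of its mass shortly before the horizon. Afterwards that mass cannot be removed, and under $g$ it accumulates excess cost at the rate $\gamma$. A controller who does not know $T$ must keep buying new mass in order to outweigh the old. The best balance is as follows.

*Theorem 2. Under Assumptions A and B, every $R\in C$ satisfies*

$$\limsup_{T\to\infty}\sqrt T\,\big(\psi_R(T)-m(T)\big)\ge\sqrt{8\gamma/\theta},$$

*and there is an $R\in C$ for which equality holds.*

*Proof:* By Theorem 1 we may replace $m(T)$ by $m$, so the quantity in question is $\limsup\Phi_R(T)/\sqrt T$.

*The lower bound.* Suppose that, for some $\Gamma>0$,

$$\Phi_R(t)\le\Gamma\sqrt t+c\qquad\text{for all } t. \tag{10}$$

We must show that $\Gamma^2\ge8\gamma/\theta$. In this part of the proof constants may depend on $R$, on $\Gamma$, and on the number $\varepsilon$ introduced below.

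By (7), $\log A(t)\le\theta\Gamma\sqrt t+c$. For $0<\delta<1$, therefore, the sum $G=\sum_{t\ge0}e^{-\delta t}A(t)$ converges, and

$$G\ge1/\delta,\qquad \log G\le c/\delta. \tag{11}$$

For random variables $F_t$ bounded by a polynomial in $t$, define the average

$$\langle F_t\rangle=\frac1G\sum_{t\ge0}e^{-\delta t}\,\hat E[\Pi_tF_t].$$

Since $\Pi_{t+1}=\Pi_tr_t$, we have, when $F_0$ is not random,

$$\langle r_tF_{t+1}\rangle=e^\delta\big(\langle F_t\rangle-F_0/G\big). \tag{12}$$

Taking $F_t=1$ gives $\langle r_t-1\rangle=O(\delta)$. Thus, in this average, decisions other than those of $g$ are rare.

Average (5) for $\varphi(i,k)=w_{ik}-m$, with the factor $r_{ik}$ inserted, and apply (12) to $F_t=h(X_t)$. Since $1/G\le\delta$, we obtain

$$\langle w_t-m\rangle=\gamma+O(\delta). \tag{13}$$

The following lemma removes the factor $v$ from (3).

*Lemma 2. Let $F_t\ge0$ be determined by the history up to $X_t$, with $F_0=0$ and $|F_{t+1}-F_t|\le c$. Then, as $\delta\downarrow0$,*

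$$\langle v(X_t)F_t\rangle=(1+O(\delta))\langle F_t\rangle+O(1).$$

*Proof:* By (12), $\langle r_tF_t\rangle\le e^\delta\langle F_t\rangle+O(1)$. Hence

$$0\le\langle(r_t-1)F_t\rangle\le O(\delta\langle F_t\rangle+1).$$

Take $\varphi(i,k)=v(i)$ in (5), insert the factor $r_{ik}$, multiply by $F_t$, and average. This gives

$$\langle(v(X_t)-1)F_t\rangle=\langle h(X_t)F_t\rangle-\langle r_th(X_{t+1})F_t\rangle+O(\delta\langle F_t\rangle+1).$$

In the second term on the right, $F_t$ may be replaced by $F_{t+1}$ with error $O(1)$. By (12) the term then becomes $e^\delta\langle h(X_t)F_t\rangle$. The difference of the two terms is $O(\delta\langle F_t\rangle)$, and the lemma follows.

By (7) and (11), $\langle S_t^-\rangle=O(1)$. So (3) and (10) give

$$\langle v(X_t)S_t^+\rangle\le\Gamma\,\langle v(X_t)\sqrt t\,\rangle+O(1).$$

Apply Lemma 2 to $S_t^+$ and to $\sqrt t$, and use $\langle\sqrt t\,\rangle\le\sqrt{\langle t\rangle}$. The result is

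$$\langle S_t\rangle\le(1+O(\delta))\,\Gamma\sqrt{\langle t\rangle}+O(1). \tag{14}$$

To bound the same average from below, fix $0<\varepsilon<1$ and put

$$Z_t=\theta S_t-(1-\varepsilon)\delta t-\log(\delta^2G).$$

By (6),

$$\langle Z_t^-\rangle\le\langle e^{-Z_t}\rangle=\delta^2\sum_te^{-\varepsilon\delta t}\,\hat E[\Pi_te^{-\theta S_t}]=O(\delta).$$

Since $r_t-1$ is non-negative and bounded, $\langle(r_t-1)Z_t\rangle\ge-O(\delta)$.

Now apply (12) to $Z_t$, whose increments are $\theta(w_t-m)-(1-\varepsilon)\delta$. With (13) we get

$$(e^\delta-1)\langle Z_t\rangle=\langle(r_t-1)Z_t\rangle+\theta\gamma+O(\delta)+e^\delta Z_0/G .$$

Here $Z_0/G\ge-(\log G)/G$, which tends to zero by (11). Thus $\langle Z_t\rangle\ge(\theta\gamma-o(1))/\delta$, and so

$$\theta\langle S_t\rangle\ge(1-\varepsilon)\delta\langle t\rangle+\log G+\frac{\theta\gamma-o(1)}{\delta}. \tag{15}$$

We claim that there are arbitrarily small $\delta$ for which

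$$\log G\ge(1-\varepsilon)\delta\langle t\rangle. \tag{16}$$

Indeed, $\frac{d}{d\delta}\log G=-\langle t\rangle$. If (16) failed for all small $\delta$, the positive function $\delta^{1/(1-\varepsilon)}\log G$ would increase as $\delta\downarrow0$. But by (11) it tends to zero.

Along a sequence $\delta\downarrow0$ satisfying (16), the inequalities (14) and (15) yield

$$(1+O(\delta))\,\theta\Gamma\sqrt{\langle t\rangle}\ \ge\ 2(1-\varepsilon)\delta\langle t\rangle+\frac{\theta\gamma-o(1)}{\delta}\ \ge\ 2\sqrt{2(1-\varepsilon)(\theta\gamma-o(1))\langle t\rangle}.$$

Hence $\Gamma^2\ge8(1-\varepsilon)\gamma/\theta$. Since $\varepsilon$ is arbitrary, the lower bound is proved.

*A procedure attaining the bound.* Put $\beta=\sqrt{2\gamma\theta}$ and $\eta_n=\beta/(\theta\sqrt n)$. Consider only those $n\ge2$ for which $\eta_n\le1$. By Lemma 1,

$$n\kappa(\eta_n)\ge\beta\sqrt n-o(\sqrt n).$$

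By (8) we can therefore choose $\ell_n=o(\sqrt n)$ so that the passing mass $M_n$ of $R_n=R(n,\eta_n,\ell_n)$ is at least $n^3e^{\beta\sqrt n}$. Put

$$p_n=\mu\,e^{\beta\sqrt n}/M_n\le\mu\,n^{-3},$$

with $\mu$ chosen so that $\sum p_n=1$.

The procedure $R$ draws $n$ with probability $p_n$ at time 0 and then follows $R_n$. It is equivalent to a member of $C$, obtained by taking the conditional distribution of each decision given the past. The numerator and denominator of (3) for $R$ are the $p_n$-weighted sums of those for the $R_n$.

Let $s_T=T^{1/4}+\max_{n\le T}\ell_n$, so that $s_T=o(\sqrt T)$. At time $T$ we divide the systems into three groups.

(a) *Those with $n\ge T$, and those which fail.* We have $\theta\eta_n\min(T,n)\le\beta\sqrt{\min(T,n)}$. By (9), the mass of this group is at most

$$c\sum_nn^{-3}e^{\beta\sqrt{\min(T,n)}}=O\big(T^{-2}e^{\beta\sqrt T}\big),$$

as one sees by splitting the sum at $T/2$. Since $S_T=O(T)$, the group contributes at most $o(T)\,e^{\beta\sqrt T}$ to the numerator of (3).

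(b) *Those with $T-s_T<n<T$ which pass.* Their mass is at most $\sum p_nM_n=O(s_Te^{\beta\sqrt T})$, the sum being over these $n$. On them $S_T\le\eta_nn+O(s_T)=O(\sqrt T)$. This group also contributes at most $o(T)\,e^{\beta\sqrt T}$.

(c) *Those with $n\le T-s_T$ which pass.* For each such $n$ the mass is exactly $\mu e^{\beta\sqrt n}$, and

$$S_{n+\ell_n}\le\beta\sqrt T/\theta+O(s_T).$$

These systems have followed $g$ for at least $T^{1/4}$ periods since time $n+\ell_n$. By (4), uniformly in $n$, they contribute $(1+o(1))\,\mu e^{\beta\sqrt n}$ to the denominator. To the numerator they contribute at most

$$\mu e^{\beta\sqrt n}\left(\frac{\beta\sqrt T}{\theta}+\gamma(T-n)+o(\sqrt T)\right).$$

Comparison with integrals gives

$$\sum_{n\le T-s_T}e^{\beta\sqrt n}\sim\frac{2\sqrt T}{\beta}\,e^{\beta\sqrt T},\qquad \sum_{n\le T-s_T}(T-n)\,e^{\beta\sqrt n}\sim\frac{4T}{\beta^2}\,e^{\beta\sqrt T}.$$

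Groups (a) and (b) can only increase the denominator. Therefore

$$\Phi_R(T)\le\left(\frac\beta\theta+\frac{2\gamma}\beta+o(1)\right)\sqrt T=\left(\sqrt{8\gamma/\theta}+o(1)\right)\sqrt T .$$

This completes the proof.

## 5. Procedures With Finite Memory

The procedures above use a clock and a running total. We show finally that a bounded record of the past cannot replace them. Say that $R$ has *finite memory* if each decision is drawn from a distribution depending only on the current state and on a variable with finitely many values. This variable is updated by a fixed, possibly random, rule which does not involve $t$.

*Theorem 3. Under Assumptions A and B, every procedure with finite memory satisfies*

$$\liminf_{T\to\infty}\psi_R(T)>m .$$

*Proof:* We use the following theorem of Berstel (see [3], Chapter 8). Let $a_T=xP^Ty$, where the matrix $P$ and the vectors $x,y$ are non-negative. Then there is a $d$ such that, on each residue class modulo $d$, the sequence either vanishes eventually or has a single dominant characteristic root, which is positive. In the latter case it has the form $T^k\rho^T(a+O(1/T))$ on that class, with $a>0$.

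Let $P$ be the transition matrix of the pair (state, memory), restricted to states in $I$. Let $P^w$ be the same matrix with each transition weighted by its cost. Berstel's theorem applies to $P_R(X_T\ne L)$, using $P$. It applies to $E_R[\sum_{t<T}w_t;\,X_T\ne L]$, using the matrix

$$\begin{pmatrix}P&P^w\\0&P\end{pmatrix}.$$

Both sequences are positive for $T\ge1$, and their quotient lies between two positive multiples of $T$. So on each residue class of a common modulus, $\psi_R(T)=a'+O(1/T)$ for some constant $a'$. By the lower bound of Theorem 1, $a'>m$. There are finitely many classes, and the theorem is proved.

As an illustration, let $I=\{0,1\}$, with cost 1 in state 0 and cost 2 in state 1. Let $K=2$, and for $i,j\in I$ let

$$q_{ij}(1)=\tfrac12,\qquad q_{ij}(2)=\tfrac s2,\qquad \tfrac12<s<1 .$$

The states are thus the tosses of a fair coin. The controller can do nothing except expose the system to a risk $1-s$ of absorption. Here $\lambda=s$, the procedure $g$ always takes decision 2, and both assumptions hold. If $p<\frac12$ solves

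$$p\log2p+(1-p)\log2(1-p)=\log(1/s),$$

then

$$m=1+p,\qquad \gamma=\tfrac12-p,\qquad \theta=\log\frac{1-p}{p}.$$

For $s=0.99$, the best limit in $C'$ is $1+s/(1+s)\approx1.497$, whereas $m\approx1.429$. A controller who is told $T$ comes within $O((\log T)/T)$ of $m$. For one who is not told, the best guarantee valid for all large $T$ is an excess of about $1.41/\sqrt T$. As $s\uparrow1$ the constant $\sqrt{8\gamma/\theta}$ tends to $\sqrt2$, so in this example it does not vanish with the risk of absorption.

## References

1. Achdou, Y., M. Laurière and P.-L. Lions, "Optimal Control of Conditioned Processes with Feedback Controls," *Journal de Mathématiques Pures et Appliquées*, Vol. 148, 2021.
2. Baier, C., J. Klein, S. Klüppelholz and S. Wunderlich, "Maximizing the Conditional Expected Reward for Reaching the Goal," *Proceedings of TACAS*, 2017; arXiv:1701.05389.
3. Berstel, J. and C. Reutenauer, *Noncommutative Rational Series with Applications*, Cambridge University Press, 2011.
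4. Carmona, R. and D. Lacker, "Mimicking and Conditional Control with Hard Killing," arXiv:2409.10650, 2024.
5. Champagnat, N. and J. Claisse, "On the Link Between Infinite Horizon Control and Quasi-Stationary Distributions," *Stochastic Processes and their Applications*, Vol. 129, 2019.
6. Colonius, F. and M. Rasmussen, "Quasi-Ergodic Limits for Finite Absorbing Markov Chains," arXiv:2005.12738, 2020.
7. Darroch, J. N. and E. Seneta, "On Quasi-Stationary Distributions in Absorbing Discrete-Time Finite Markov Chains," *Journal of Applied Probability*, Vol. 2, 1965.
8. Derman, C., "On Sequential Decisions and Markov Chains," *Management Science*, Vol. 9, No. 1, 1962, pp. 16–24.
9. Dvoretzky, A. and T. Motzkin, "A Problem of Arrangements," *Duke Mathematical Journal*, Vol. 14, 1947.
10. Harvey, N. J. A., C. Liaw, E. Perkins and S. Randhawa, "Optimal Anytime Regret for Two Experts," *Proceedings of FOCS*, 2020.
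11. Howard, R. A. and J. E. Matheson, "Risk-Sensitive Markov Decision Processes," *Management Science*, Vol. 18, 1972.
12. Luo, H. and R. E. Schapire, "Towards Minimax Online Learning with Unknown Time Horizon," *Proceedings of ICML*, 2014.
13. Radner, R., "Monitoring Cooperative Agreements in a Repeated Principal-Agent Relationship," *Econometrica*, Vol. 49, 1981.
14. van Aardenne-Ehrenfest, T. and N. G. de Bruijn, "Circuits and Trees in Oriented Linear Graphs," *Simon Stevin*, Vol. 28, 1951.
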